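# Outage on a Simplex: A Short Proof of the Large Deviations of the MIMO Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the large deviations formula of Kazakopoulos, Mertikopoulos, Moustakas and Caire for the mutual information of the i.i.d. Rayleigh MIMO channel. The number $N$ of antennas tends to infinity, while the antenna ratio, the signal to noise ratio and the rate per antenna stay fixed. When the rates of the individual eigenmodes are used as coordinates, the spectra of given mutual information form a simplex on which the Wishart density is log-concave. Two elementary estimates then determine the logarithms of the probability density and of the tail probabilities up to $O(N\log N)$. They also show that the spectrum conditioned on the exact rate converges to the generalized Marčenko–Pastur law, which the original derivation obtained from an unproved Coulomb gas assumption. One explicit parametrization gives the exponent in closed form for square and rectangular arrays alike.

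## I. Introduction

The reliability of a slowly fading multi-antenna link is governed by the tails of its mutual information. With $N$ transmitting and $M$ receiving antennas and signal to noise ratio $\rho>0$, this is the random variable
$$I_N=\log\det(\mathbf I+\rho\mathbf H^\dagger\mathbf H),$$
where the $M\times N$ matrix $\mathbf H$ has independent $\mathcal{CN}(0,1/N)$ entries. We fix $\beta=M/N\ge1$. The case $\beta<1$ reduces to this one on exchanging $M$ and $N$ and replacing $\rho$ by $\rho\beta$. Let $P_N(r)$ be the density of $I_N/N$, and let $P_{\rm out}(r)=\mathbb P(I_N\le Nr)$.

Gaussian approximations describe $I_N$ only near its mean. To reach the tails, Kazakopoulos, Mertikopoulos, Moustakas and Caire [1] used Dyson's picture [2] of the eigenvalues as a gas of charges. Their main result [1, eq. (22) and Sec. III] is that, for every fixed $r>0$,
$$\lim_{N\to\infty}N^{-2}\log P_N(r)=\mathcal E_0-\mathcal E_1(r).\tag{1}$$
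Here $\mathcal E_1(r)$ and $\mathcal E_0$ are the least energies of the gas with and without the rate constraint. They computed both energies, found the constrained minimizer to be a generalized Marčenko–Pastur density, and deduced the outage probability. Their derivation uses formal path integrals and assumes that the conditioned spectrum converges to the minimizer [1, Conjecture 1].

A rigorous route to the outage exponent starts from the large deviation principle for the whole eigenvalue distribution, due to Ben Arous and Guionnet [3] and, for Wishart matrices, to Hiai and Petz [4]. This route is followed for the optical channel in [5], and its final integrations are shortened by Legendre duality in [6]. It needs probability estimates near every measure, followed by the solution of a singular integral equation for each type of support. It also concerns intervals of rates, so the density in (1) and the conditioning on $I_N=Nr$ need a further argument. A different approach [7], [8] expands a Painlevé V equation for the moment generating function in powers of $1/N$.

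In this paper we prove (1), the outage exponent, the explicit solution and Conjecture 1 of [1] directly from the joint density of the eigenvalues. No large deviation theorem is used, and no integral operator is inverted. Two observations make this possible.

- In the variables $\log(1+\rho\lambda_i)$, the rate constraint is linear and the eigenvalue density is log-concave. The mean of an ordered sample from a trial density therefore meets the constraint exactly, and Jensen's inequality bounds its energy.
- The equations for the endpoints of the optimal density can be solved explicitly along a hyperbola. The three cases treated separately in [1] then become one.

The other ingredients are known. The form of the optimal density comes from [1], although we verify everything we use about it. The upper bound is the usual regularized Fourier estimate for logarithmic energy, in the spirit of [9], [10]. Jensen's inequality is a standard way to bound unconstrained partition functions from below (see [11]). For log-concavity of ordered eigenvalues in their usual coordinates, see [12].

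### A. Outline

Section II expresses $P_N(r)$ as an average over a simplex, constructs the optimal density and states three lemmas. Section III states the main theorem and derives it from them. Section IV recovers the three cases of [1]. The lemmas are proved in Appendices A–C.

## II. Methodology

Throughout, $\alpha=\beta-1$, $z=1/\rho$ and $N\ge2$. Terms carrying a factor $\alpha$ are omitted when $\alpha=0$.

### A. Mapping the Problem to a Simplex

The only fact we take from random matrix theory is the Wishart law [13], [14]. The ordered eigenvalues $0<\lambda_1<\dots<\lambda_N$ of $\mathbf H^\dagger\mathbf H$ have density $f/Z_N$, where
$$f=\prod_{i<j}(\lambda_j-\lambda_i)^2\prod_i\lambda_i^{\alpha N}e^{-N\lambda_i},\qquad Z_N=N^{-MN}\prod_{j=1}^N(N-j)!\,(M-j)!.\tag{2}$$
Let $\mu_N$ be the measure with mass $1/N$ at each eigenvalue.

Let $\mathcal X$ be the set of probability measures on $(0,\infty)$ with finite mean. We identify a density with its measure. With $V(x)=x-\alpha\log x$, the energy and the rate of $\mu\in\mathcal X$ are
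$$\mathcal E[\mu]=\int V\,d\mu-\iint\log|x-x'|\,d\mu(x)\,d\mu(x'),\qquad \mathcal I[\mu]=\int\log(1+\rho x)\,d\mu .$$
The energy takes values in $(-\infty,\infty]$. The quantities in (1) are
$$\mathcal E_0=\inf_{\mathcal X}\mathcal E,\qquad \mathcal E_1(r)=\inf\{\mathcal E[\mu]:\mu\in\mathcal X,\ \mathcal I[\mu]=r\}.$$
In [1] the infima run over the smaller class of "tame" densities. Our minimizers have compact support and lie in $L^{3/2}$, so they are tame and the two definitions agree.

Now put $y_i=\log(1+\rho\lambda_i)$ and regard $f$ as a function of $y$. The event $I_N=Nr$ becomes the simplex
$$S_r=\Big\{0<y_1<\dots<y_N:\ \sum_i y_i=Nr\Big\}.$$
Its volume in the coordinates $y_1,\dots,y_{N-1}$ is $(Nr)^{N-1}/(N!\,(N-1)!)$. The Jacobian $\prod_i ze^{y_i}=(ze^r)^N$ is constant on it. Writing $\langle\cdot\rangle_r$ for the uniform average over $S_r$, we obtain
$$P_N(r)=\frac{(ze^r)^N(Nr)^{N-1}}{((N-1)!)^2}\,\frac{\langle f\rangle_r}{Z_N}=e^{O(N\log N)}\frac{\langle f\rangle_r}{Z_N}.\tag{3}$$
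Likewise, the conditional law of $y$ given $I_N=Nr$ has density proportional to $f$ on $S_r$.

Everything thus depends on $\langle f\rangle_r$. Any trial density of rate $r$ bounds it from below.

**Lemma 1 (Lower Bound).** *Let $p\in L^{3/2}$ be a probability density supported in $[0,b]$, and let $r=\mathcal I[p]$. Then*
$$\log\langle f\rangle_r\ge-N^2\mathcal E[p]-N\log N-CN,$$
*where $C$ depends only on $\beta$, $\rho$ and an upper bound for $b$.*

The proof is in Appendix A.

### B. Constructing the Optimal Density

Consider the curve
$$\Gamma=\{(A,\theta):A\ge0,\ \theta\ge0,\ A\theta=\alpha\}.$$
It is a branch of a hyperbola if $\beta>1$, and the union of two half-axes if $\beta=1$. In both cases it is parametrized continuously by $A-\theta\in\mathbb R$.

Given a point of $\Gamma$, let $h$ be the positive root of $h(h+2A+2\theta z)=4z$, and set
$$B=A+z+h,\qquad k=(1-\theta)B,\qquad c=\frac{B^2-A^2-z^2}{2z}.\tag{4}$$
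Since $2z(c-A)=h(h+2A+2z)>0$, the equation for $h$ gives
$$c-A=2+(1-\theta)h>0.\tag{5}$$
We may therefore define $0\le a<b$ by $a,b=c\mp\sqrt{c^2-A^2}$. These numbers satisfy
$$\sqrt{ab}=A,\qquad\sqrt{(a+z)(b+z)}=B.\tag{6}$$
The *generalized Marčenko–Pastur density* attached to the point is
$$p(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi}\,\frac{x+\theta z}{x(x+z)},\qquad a<x<b,\tag{7}$$
with $p=0$ elsewhere. It belongs to $L^{3/2}$, because
$$0\le p(x)\le(1+\theta)\sqrt{b/x}.\tag{8}$$
Its logarithmic potential is $U(\zeta)=\int\log|\zeta-x|\,p(x)\,dx$, for $\zeta\in\mathbb C$.

**Lemma 2 (Equilibrium).** *At every point of $\Gamma$, the function $p$ is a probability density and $U$ is continuous on $\mathbb C$. There is a constant $\ell$ such that*
$$W(x)=V(x)-k\log(1+\rho x)-2U(x)-\ell,\qquad x>0,\tag{9}$$
*is nonnegative and vanishes on $(a,b)$. The rate $\mathcal I[p]$ is continuous on $\Gamma$. It tends to $0$ as $\theta\to\infty$, and to $\infty$ as $A\to\infty$.*

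This is checked in Appendix B. To measure how far a measure $\mu$ is from $p$, we use characteristic functions and put
$$D(\mu,p)=\int_0^\infty|\hat\mu(t)-\hat p(t)|^2\,e^{-t}\,\frac{dt}{t}.$$

**Lemma 3 (Upper Bound).** *Fix a point of $\Gamma$, let $r=\mathcal I[p]$, and define*
$$T[\mu]=\mathcal E[p]+k(\mathcal I[\mu]-r)+\int W\,d\mu+D(\mu,p).$$
*Then, for every $\mu\in\mathcal X$ and every configuration of eigenvalues,*
$$\mathcal E[\mu]\ge T[\mu],\tag{10}$$
$$\log f\le-N^2T[\mu_N]+3N\log N+CN,\tag{11}$$
*where $C$ is an absolute multiple of $\|p\|_{3/2}$.*

Both inequalities come from one computation, given in Appendix C.

## III. The Distributions $P_N(r)$ and $P_{\rm out}(r)$

The closed forms are shortest in terms of
$$\delta=\frac{b-a}4,\qquad u=\frac{2\delta}{c+A},\qquad v=\frac{2\delta}{c+z+B}.$$
We have $0<v<u\le1$, and $u=1$ only if $A=0$, which forces $\alpha=0$.

**Theorem 4.** *Fix $\beta\ge1$, $\rho>0$ and $r>0$, and let $N\to\infty$ with $M=\beta N$ an integer.*

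*(i) Exactly one point of $\Gamma$ satisfies*
$$r=\log\frac{\rho\delta}{v}-\delta v-\alpha\log(1-uv)-k\log(1-v^2).\tag{12}$$
*Its density (7), denoted by $p_r$, is the unique minimizer of $\mathcal E$ subject to $\mathcal I=r$, and*
$$\mathcal E_1(r)=c-\frac{\delta^2}2-\beta\log\delta+\alpha(\delta u+\log u)+\frac{\alpha^2}2\log(1-u^2)-\frac{k^2}2\log(1-v^2).\tag{13}$$

*(ii) The unconstrained minimum is attained at $\theta=1$, by the Marčenko–Pastur law, and*
$$\mathcal E_0=\tfrac32\beta-\tfrac12\beta^2\log\beta+\tfrac12\alpha^2\log\alpha.\tag{14}$$
*We denote the rate of this law by $r_{\rm erg}$.*

*(iii) Uniformly for $r$ in compact subsets of $(0,\infty)$,*
$$\log P_N(r)=-N^2\big(\mathcal E_1(r)-\mathcal E_0\big)+O(N\log N).\tag{15}$$

*(iv) For every $\varepsilon>0$,*
$$\mathbb P\big(D(\mu_N,p_r)\ge\varepsilon\ \big|\ I_N=Nr\big)\le e^{-\varepsilon N^2+O(N\log N)}.\tag{16}$$
*In particular, conditionally on $I_N=Nr$, the measure $\mu_N$ converges weakly to $p_r$ in probability.*

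*(v) The estimate (15) also holds with $P_N(r)$ replaced by $P_{\rm out}(r)$ for each fixed $r\le r_{\rm erg}$, and by $1-P_{\rm out}(r)$ for each fixed $r\ge r_{\rm erg}$.*

*Remark.* The approximations used for numerical work in [1] multiply these exponentials by prefactors obtained by normalizing at the peak. Those prefactors are of polynomial order in $N$ and lie within our error term. We make no claim about their accuracy.

The four subsections below prove the theorem.

### A. Evaluation of $\mathcal E_1(r)$

By Lemma 2, some point of $\Gamma$ has $\mathcal I[p]=r$. If also $\mathcal I[\mu]=r$, then (10) gives $\mathcal E[\mu]\ge\mathcal E[p]+D(\mu,p)$. Hence $p$ is the unique constrained minimizer. Since $p$ determines $a$, $b$ and $\theta$, the point of $\Gamma$ is unique too.

It remains to compute $\mathcal I[p]$ and $\mathcal E[p]$ at an arbitrary point of $\Gamma$. The Joukowski map $\zeta(w)=c-\delta(w+1/w)$ sends the punctured unit disc conformally onto $\mathbb C\setminus[a,b]$, and the unit circle onto $[a,b]$. From $4\delta^2=c^2-A^2=(c+z)^2-B^2$ we get $\zeta(u)=0$ and $\zeta(v)=-z$. We claim that, for $0<|w|\le1$,
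$$U(\zeta(w))=\log\frac{\delta}{|w|}-\delta\operatorname{Re}w-\alpha\log|1-uw|-k\log|1-vw|.\tag{17}$$

Indeed, when $|w|=1$ the point $x=\zeta(w)$ satisfies
$$x=c-2\delta\operatorname{Re}w=\frac\delta u|1-uw|^2,\qquad 1+\rho x=\frac{\rho\delta}v|1-vw|^2 .$$
Twice the right side of (17) then equals $V(x)-k\log(1+\rho x)-\ell'$, where
$$\ell'=c-2\log\delta-\alpha\log(\delta/u)-k\log(\rho\delta/v).$$
By Lemma 2, the difference of the two sides of (17) is the constant $(\ell'-\ell)/2$ on the circle. This difference is harmonic in the punctured disc, continuous up to the circle, and tends to $0$ at the origin. The singularity is thus removable, and the maximum principle gives both (17) and $\ell=\ell'$.

Since $\mathcal I[p]=\log\rho+U(-z)$, taking $w=v$ shows that $\mathcal I[p]$ is the right side of (12). If $\alpha>0$, taking $w=u$ gives
$$\int p\log x\,dx=\log(\delta/u)-\delta u-\alpha\log(1-u^2)-k\log(1-uv).$$
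For real $w\to0$, the left side of (17) is $\log(\delta/|w|)+(w/\delta)\int(x-c)p\,dx+O(w^2)$. Comparing coefficients of $w$ gives
$$\int xp\,dx=c+\delta(\alpha u+kv-\delta).$$
Finally, integrating $W=0$ against $p$ eliminates the double integral from the energy:
$$2\mathcal E[p]=\int xp\,dx-\alpha\int p\log x\,dx+kr+\ell.$$
All four terms are now known, and their sum gives (13). This proves (i).

### B. Evaluation of $\mathcal E_0$

At $\theta=1$ we have $A=\alpha$ and $k=0$, and (5) gives $c=\beta+1$. Thus $a,b=(\sqrt\beta\mp1)^2$, and (7) is the Marčenko–Pastur density. Because $k=0$, inequality (10) shows that it minimizes $\mathcal E$ over all of $\mathcal X$. Substituting $\delta=1/u=\sqrt\beta$ in (13) gives (14), which proves (ii).

The same number governs $Z_N$. Let $\varphi(t)=t\log t-t$, with $\varphi(0)=0$. Stirling's formula gives $\log n!=N\varphi(n/N)+n\log N+O(\log N)$ for $0\le n\le M$. Inserting this in (2) and replacing the Riemann sums by integrals, we find
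$$\log Z_N=N^2\Big(\int_0^1\varphi+\int_\alpha^\beta\varphi\Big)+O(N\log N)=-N^2\mathcal E_0+O(N\log N).\tag{18}$$

### C. The Density and the Conditioned Spectrum

On $S_r$ we have $\mathcal I[\mu_N]=r$. Since $W\ge0$, inequality (11) gives
$$\log f\le-N^2\mathcal E_1(r)-N^2D(\mu_N,p_r)+O(N\log N)\quad\text{on }S_r.\tag{19}$$
Together with Lemma 1, this yields
$$\log\langle f\rangle_r=-N^2\mathcal E_1(r)+O(N\log N).\tag{20}$$
Now (15) follows from (3), (18) and (20). When $r$ stays in a compact subset of $(0,\infty)$, Lemma 2 keeps $(A,\theta)$ in a compact arc of $\Gamma$. There $b$ and, by (8), $\|p\|_{3/2}$ are bounded, so the error is uniform. This proves (iii).

The probability in (16) equals $\langle f\,\mathbf 1_{D\ge\varepsilon}\rangle_r/\langle f\rangle_r$, so (16) follows from (19) and (20).

To deduce weak convergence, suppose that $D(\nu_n,p_r)\to0$ for some $\nu_n\in\mathcal X$. Every subsequence has a further subsequence along which $\hat\nu_n\to\hat p_r$ almost everywhere. By Fourier inversion and dominated convergence, the integrals of every Schwartz function converge. As $p_r$ has mass one, $\nu_n\to p_r$ weakly. Each weak neighborhood of $p_r$ therefore contains a set $\{D(\cdot,p_r)<\varepsilon\}$, and (iv) follows.

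### D. The Outage Probability

Applying (10) to $\mu=p_{r'}$ gives
$$\mathcal E_1(r')\ge\mathcal E_1(r)+k(r'-r)\qquad\text{for all }r'>0.$$
So $\mathcal E_1$ is convex, and hence locally Lipschitz. Taking $r'=r_{\rm erg}$ shows that $k(r-r_{\rm erg})\ge0$. Recall also that $k=0$ at $r=r_{\rm erg}$.

Let $r\le r_{\rm erg}$, so that $k\le0$. On the event $I_N\le Nr$ we have $k(\mathcal I[\mu_N]-r)\ge0$. Integrating (11) over this event, and using $NW\ge W$, gives
$$P_{\rm out}(r)\le Z_N^{-1}e^{-N^2\mathcal E_1(r)+O(N\log N)}\Big(\int_0^\infty e^{-W(x)}dx\Big)^N.$$
The last integral is finite, because $W\ge0$ and $W(x)\sim x$ at infinity. With (18), this is the required upper bound. Integrating $P_N$ over $[r-1/N,r]$ and using (15) gives the matching lower bound.

For $r\ge r_{\rm erg}$ we have $k\ge0$, and the same argument applies to the event $I_N>Nr$ and the interval $[r,r+1/N]$. This proves (v) and completes the proof of Theorem 4. ∎

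## IV. Analysis of Special Cases

The three families of solutions in [1] correspond to the hyperbola $\Gamma$ and to the two half-axes into which it degenerates.

### A. Rectangular Arrays: $\beta>1$

Here $A>0$, so $a>0$ and $\theta=(\beta-1)/\sqrt{ab}$. The density (7) is then [1, eq. (38)]. The definition of $k$ becomes the endpoint condition [1, eq. (39)],
$$\frac{k\rho}{\sqrt{(1+\rho a)(1+\rho b)}}+\frac{\beta-1}{\sqrt{ab}}=1.$$
Equations (12) and (13) evaluate the rate and the energy without the auxiliary function $G(x,y)$ used there.

### B. Square Arrays: $\beta=1$ and $r\ge r_c$

On the half-axis $\theta=0$ we have $k=B=z+\sqrt{A^2+4z}$, $c=k+2-z$ and $\delta=1/v=\sqrt{k+1}$. Hence $a,b=(\sqrt{k+1}\mp1)^2-z$, and
$$r=\log\rho+(k+1)\log(k+1)-k\log k-1,$$
$$\mathcal E_1-\mathcal E_0=\frac k2-z+\frac{k^2-1}2\log(k+1)-\frac{k^2}2\log k .$$
The corner $A=\theta=0$ has $k_c=z+2\sqrt z$. This half-axis therefore carries the rates $r\ge r_c$, where
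$$r_c=2\log(1+\sqrt\rho)+\frac{1+2\sqrt\rho}{\rho}\log\Big(1+\frac{\rho}{1+2\sqrt\rho}\Big)-1.$$
(The expression for $r_c$ in [1] has the misprint $1+2\rho$ in the last denominator.)

### C. Square Arrays: $\beta=1$ and $r\le r_c$

The remaining rates lie on the half-axis $A=0$, where $a=0$, $u=1$, $b=4\delta$ and $B=z\sqrt{1+\rho b}$. Equation (5) becomes the normalization condition of [1],
$$\frac b2-2=k\Big(1-\frac1{\sqrt{1+\rho b}}\Big).$$
With $v=(\sqrt{1+\rho b}-1)/(\sqrt{1+\rho b}+1)$, equations (12) and (13) reduce to
$$r=-2\log(1-v)-\delta v-k\log(1-v^2),$$
$$\mathcal E_1-\mathcal E_0=\frac{(\delta-1)(3-\delta)}2-\log\delta-\frac{k^2}2\log(1-v^2).$$

## V. Conclusion

For fixed antenna ratio, signal to noise ratio and rate per antenna, the exponent of [1] follows from two bounds on the average of the Wishart density over a simplex. Because both bounds hold on the exact level set of the mutual information, they give the density and the conditioned spectrum as well as the outage probability. The transition for square arrays needs no separate argument, since it is just the corner of $\Gamma$. Resolving the $O(N\log N)$ error into a prefactor would require finer estimates than those used here.

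## Appendix A: Proof of the Lower Bound (Lemma 1)

Put $y_0=\lambda_0=0$. Then $f$ is $e^{-N\sum\lambda_i}$ times a product of $N(M-1)$ gaps $\lambda_j-\lambda_i$ with $0\le i<j\le N$, counted with multiplicity. The functions
$$\log(\lambda_j-\lambda_i)=\log z+y_j+\log\big(1-e^{-(y_j-y_i)}\big),\qquad -\lambda_i=z-ze^{y_i}$$
are concave in $y$. Hence $\log f$ is concave on the cone $0<y_1<\dots<y_N$.

Draw $X_1,\dots,X_N$ independently from $p$. Let $Y$ list the numbers $\log(1+\rho X_i)$ in increasing order, and put $y^*=\mathbb EY$. Sorting does not change a sum, so $y^*\in S_r$. By Jensen's inequality,
$$\begin{aligned}\log f(y^*)\ge\mathbb E\log f(Y)&=-N^2\,\mathbb EV(X_1)+N(N-1)\,\mathbb E\log|X_1-X_2|\\&\ge-N^2\mathcal E[p]-N\log b.\end{aligned}\tag{21}$$
The expectations are finite because $p\in L^{3/2}$ has compact support.

Next shrink the simplex towards $y^*$. The points
$$y=(1-1/N)\,y^*+\xi/N,\qquad\xi\in S_r,$$
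fill a fraction $N^{-(N-1)}$ of $S_r$. With $L=\log(1+\rho b)$, each of them satisfies
$$y_j-y_i\ge(1-1/N)(y_j^*-y_i^*)\quad(i<j),\qquad y_i^*-L/N\le y_i\le y_i^*+\xi_i/N.$$
Since
$$\lambda_j-\lambda_i=z(y_j-y_i)\int_0^1e^{(1-t)y_i+ty_j}\,dt,$$
each gap at $y$ is at least $(1-1/N)e^{-L/N}\ge e^{-(L+2)/N}$ times the same gap at $y^*$. Since $\sum_i\xi_i/N=r\le L$, the sum $\sum_i\lambda_i$ exceeds its value at $y^*$ by at most $zLe^{2L}$.

It follows that $f(y)\ge e^{-C_0N}f(y^*)$ with $C_0=\beta(L+2)+zLe^{2L}$. Therefore $\langle f\rangle_r\ge N^{-N}e^{-C_0N}f(y^*)$, and (21) finishes the proof. ∎

## Appendix B: Properties of the Optimal Density (Lemma 2)

*Mass.* Write $p=\sigma g/2$ on $(a,b)$, where
$$\sigma(x)=\frac1\pi\sqrt{(b-x)(x-a)},\qquad g(x)=\frac\theta x+\frac{1-\theta}{x+z}=\frac{x+\theta z}{x(x+z)}.$$
Let $R(\zeta)=\sqrt{(\zeta-a)(\zeta-b)}$ be the branch on $\mathbb C\setminus[a,b]$ with $R(\zeta)\sim\zeta$ at infinity. We use the classical semicircle integral and its value at $\zeta=-s\le0$:
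$$\int_a^b\frac{\sigma(x)\,dx}{\zeta-x}=\zeta-c-R(\zeta),\qquad\int_a^b\frac{\sigma(x)\,dx}{x+s}=c+s-\sqrt{(a+s)(b+s)}.\tag{22}$$
The case $a=s=0$ follows by monotone convergence. By (4)–(6),
$$2\int p\,dx=\theta(c-A)+(1-\theta)(c+z-B)=c-A-(1-\theta)h=2.$$

*Potential.* For real $x$ and $\eta>0$, Hölder's inequality with exponents $3$ and $3/2$ gives
$$0\le U(x\pm\mathrm i\eta)-U(x)=\frac12\int\log\Big(1+\frac{\eta^2}{(x-x')^2}\Big)p(x')\,dx'\le C_1\eta^{1/3},\tag{23}$$
where $C_1$ is an absolute multiple of $\|p\|_{3/2}$. On $\mathbb R$, the function $U$ is the convolution of $\log|x|\in L^3_{\rm loc}$ with a compactly supported $L^{3/2}$ function, so it is continuous there. By (23), it is continuous on $\mathbb C$.

Now apply (22) to the partial fractions
$$\frac1{(x+s)(\zeta-x)}=\frac1{\zeta+s}\Big(\frac1{x+s}+\frac1{\zeta-x}\Big),\qquad s=0,z.$$
Since $\theta A=\alpha$ and $(1-\theta)B=k$, we obtain for $\operatorname{Im}\zeta>0$
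$$2\int\frac{p(x)\,dx}{\zeta-x}=1-\frac\alpha\zeta-\frac k{\zeta+z}-g(\zeta)R(\zeta).$$
At $\zeta=x+\mathrm i\eta$, the real part of the left side is $2\partial_xU(x+\mathrm i\eta)$. As $\eta\downarrow0$, the right side converges locally uniformly for $x>0$. Thus $U$ is continuously differentiable on $(0,\infty)$, and
$$W'(x)=g(x)\operatorname{Re}R(x+\mathrm i0).$$
Because $g>0$, this is negative on $(0,a)$, zero on $(a,b)$ and positive on $(b,\infty)$. Choosing $\ell$ so that $W(b)=0$ gives the assertions about $W$.

*Rate.* The continuity of $\mathcal I[p]$ on $\Gamma$ follows from (8) and dominated convergence. At both ends of $\Gamma$ we have $h\le2z/(A+\theta z)\to0$.

- If $\theta\to\infty$, then $A\to0$ and $B\to z$. By (4), $b\le2c\to0$, so $\mathcal I[p]\to0$.
- If $A\to\infty$, then $\theta\to0$, and $c-A\to2$ by (5). Hence $a=A^2/b\ge A^2/(2c)\to\infty$, so $\mathcal I[p]\to\infty$. ∎

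## Appendix C: Proof of the Upper Bound (Lemma 3)

For $0<\eta\le1$, define $\mathcal E^\eta$ like $\mathcal E$, but with the kernel $\log|x-x'+\mathrm i\eta|$. For real $s$,
$$\log|s+\mathrm i\eta|=\log\eta+\int_0^\infty(1-\cos st)\,e^{-\eta t}\,\frac{dt}t,$$
since both sides agree at $s=0$ and have derivative $s/(s^2+\eta^2)$. The signed measure $\nu=\mu-p$ has total mass zero, and $|\nu|$ has a finite first moment. Fubini's theorem therefore gives
$$-\iint\log|x-x'+\mathrm i\eta|\,d\nu(x)\,d\nu(x')=\int_0^\infty|\hat\nu(t)|^2e^{-\eta t}\,\frac{dt}t\ge D(\mu,p).$$
Expanding the left side and then using (23), we get
$$\begin{aligned}\mathcal E^\eta[\mu]&\ge\int\big(V(x)-2U(x+\mathrm i\eta)\big)d\mu+\int U(x+\mathrm i\eta)\,p\,dx+D(\mu,p)\\&\ge\int(V-2U)\,d\mu+\int Up\,dx+D(\mu,p)-2C_1\eta^{1/3}.\end{aligned}$$
By (9), $\int(V-2U)\,d\mu=\ell+k\,\mathcal I[\mu]+\int W\,d\mu$. The case $\mu=p$ of this identity shows that $\mathcal E[p]=\ell+kr+\int Up\,dx$. Hence
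$$\mathcal E^\eta[\mu]\ge T[\mu]-2C_1\eta^{1/3}.\tag{24}$$
Since $\mathcal E\ge\mathcal E^\eta$, letting $\eta\to0$ proves (10).

For $\mu=\mu_N$, the $N$ diagonal terms of the regularized double sum each equal $\log\eta$. Therefore
$$\log f=-N\sum_iV(\lambda_i)+\sum_{i\ne j}\log|\lambda_i-\lambda_j|\le-N^2\mathcal E^\eta[\mu_N]-N\log\eta .$$
Taking $\eta=N^{-3}$ and applying (24) proves (11). ∎
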